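# On the Price of Conservativeness in Randomized On-Line Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line predictor is *conservative* if it changes its state only when its prediction is wrong. Deterministic predictors can be made conservative at no cost. We ask what the restriction costs a randomized predictor using $N$ experts, the best of which makes at most $k$ mistakes. We give a conservative algorithm whose expected number of mistakes is at most the Weighted Majority bound minus $k$. This is exactly twice the classical regret bound for unrestricted randomized predictors. As $N\to\infty$, the optimal conservative regret is asymptotic to $\log_2N$ when $k\ll\log N$, to $2\sqrt{k\ln N}$ when $\log N\ll k=N^{o(1)}$, and to $\sqrt{2k\ln N}$ when $k\ge N^2$. For infinite classes the price is unbounded. In Littlestone dimension $d\ge100$ the worst-case conservative regret is $\Theta(d+\sqrt{kd\log(2+k/d)})$, against $\Theta(d+\sqrt{kd})$ without the restriction.

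**Key Words.** Expert advice, Conservative algorithms, Randomization, Littlestone dimension.

## 1. Introduction

A master algorithm predicts a sequence of bits with the help of $N$ experts, one of which makes at most $k$ mistakes. Two devices recur in the design of such algorithms. The first is *conservativeness*: the master forgets every trial on which it was right. A deterministic master loses nothing by this, because the trials on which it errs form a legal sequence by themselves [15]. The Binomial Weighting algorithm [9] is conservative, and so are the variants of Bayesian predictors studied by Cesa-Bianchi, Helmbold, and Panizza [10] and by Littlestone and Mesterharm [16]. The second device is *randomization*. It halves the mistake bound of the Weighted Majority (WM) algorithm, reducing the leading term from $2k$ to $k$ [8], [17], [18].

Section 5 of [10] points out that the two devices are hard to combine. A master that outputs a probability strictly between 0 and 1 incurs some loss whatever the outcome, so it has no correct trials to forget. A master that actually tosses the coin does have such trials. This suggests a question that, as far as we know, has not been studied: *how well can a randomized master predict if it remembers only the trials on which its realized prediction was wrong?* Such a master needs no feedback other than reports of its own errors.

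We call the expected number of mistakes minus $k$ the *regret*. It is not obvious that a conservative master can have regret $o(k)$. If it has any chance of erring on an example that the best expert gets right, that example can be repeated until the error occurs. We know of no earlier conservative algorithm that improves on the deterministic leading term $2k$.

We show that a simple multiplicative algorithm attains the WM bound minus $k$. Its regret bound is exactly twice the unrestricted one. The factor 2 is necessary in two wide ranges of $k$, and it drops to $\sqrt2$ when $k\ge N^2$. Table 1 lists the results. Each entry in its last column comes with a matching lower bound.

**Table 1.** Leading term of the regret. In the first three rows $N\to\infty$.

| Setting | Unrestricted bound [8], [13] | Conservative optimum |
|---|---|---|
| $k=o(\log N)$ | $\frac12\log N$ | $\log N$ |
| $\log N\ll k=N^{o(1)}$ | $\sqrt{k\ln N}$ | $2\sqrt{k\ln N}$ |
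| $k\ge N^2$ | $\sqrt{k\ln N}$ | $\sqrt{2k\ln N}$ |
| Worst class of dimension $d\ge100$, with $k\ge2d$ | $\Theta(\sqrt{kd})$ | $\Theta(\sqrt{kd\log(k/d)})$ |

The last row concerns classes of finite Littlestone dimension. Early bounds for these classes carried a logarithmic factor [4], [5]. Alon et al. [1] removed it from bounds in terms of the sequence length, and Filmus et al. [13] removed it from bounds in terms of $k$. We show that any algorithm removing it must learn from its correct predictions.

In apple tasting [14] and label efficient prediction [11] the master also misses some outcomes, but there its own action decides whether it sees one. Here this depends on the outcome too. Without noise, conservative prediction is closely related to learning from equivalence queries [15]. Braverman et al. [7] recently determined, up to constant factors, the number of proper queries needed against symmetric counterexample generators. Those results do not cover noisy sequences.

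Several of our tools are borrowed. Importance weighting comes from [2] and [11], and piecewise linear prediction functions appear in [10] and [12]. Our lower bounds use Bessel's inequality much as statistical query lower bounds do [6]. Other sources are named where they are used.

Section 2 defines the model. Section 3 gives the algorithms, and Section 4 gives the lower bounds and compares them with the upper bounds. Section 5 treats infinite classes.

**Notation.** We write $\log$ for the base 2 logarithm and $\ln$ for the natural one, and we assume $N\ge2$. On a given run, $M$ is the number of mistakes of the master and $M_i$ is that of expert $i$.

## 2. Conservative Masters in the Experts Setting

An *example* is a pair $(x,y)$, where $x\in\{0,1\}^N$ is the experts' advice and $y\in\{0,1\}$ is the label. A finite sequence of examples is fixed in advance. On trial $t$ the master sees $x_t$, predicts a bit, and is then told $y_t$.

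A *conservative* master may draw a secret random seed before the first trial. On trial $t$ it holds a *rule* $h_t:\{0,1\}^N\to[0,1]$, determined by the seed and by the list of examples on which it has erred. It predicts 1 with probability $h_t(x_t)$, using a fresh coin. Let
$$C(N,k)=\inf\,\sup\,(\mathbf E M-k),$$
where the infimum is over conservative masters and the supremum is over sequences with $\min_iM_i\le k$. Let $R(N,k)$ be the same quantity for unrestricted masters.

With parameter $0<\eta<\frac12$, the WM algorithm [17] makes at most
$$D_\eta(N,k)=\frac{\log N+k\log((1-\eta)/\eta)}{1+\log(1-\eta)}$$
mistakes. This is bound (12) of [10]. Put $D(N,k)=\inf_\eta D_\eta(N,k)$. It is known [8], [18] that
$$R(N,k)\le\tfrac12D(N,k)-k\le\sqrt{k\ln N}+\tfrac12\log N,\tag{1}$$
and that neither constant on the right can be lowered. Our main result for finite pools of experts is the following.

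**THEOREM 2.1.** *For all $N$ and $k$,*
$$C(N,k)\le D(N,k)-2k\le2\sqrt{k\ln N}+\log N.$$
*Moreover, the following hold as $N\to\infty$ with $k=k(N)$.*

(a) *If $k=o(\log N)$, then $C(N,k)\sim\log N$.*

(b) *If $k/\log N\to\infty$ and $\log k=o(\log N)$, then $C(N,k)\sim2\sqrt{k\ln N}$.*

(c) *If $k\ge N^2$, then $C(N,k)\sim\sqrt{2k\ln N}$.*

## 3. Conservative Randomized Algorithms

### 3.1. A Multiplicative Algorithm

For $0<\beta<1$ define
$$F_\beta(s)=\min\left\{1,\ \max\left\{0,\ \frac{(2-\beta)s-(1-\beta)}{\beta}\right\}\right\}.$$
Note that $F_\beta(s)+F_\beta(1-s)=1$. Hence the algorithm of Figure 1 errs with probability $F_\beta(s)$ when a fraction $s$ of the weight gives wrong advice.

> **On-Line Predictor CLIN**
>
> **Input:** A parameter $0<\beta<1$.
>
> **Initialization:** Set $\hat L_i=0$ for $i=1,\dots,N$.
>
> **For** $t=1,2,\dots$
> 1. Give expert $i$ the weight $\beta^{\hat L_i}$. Let $s$ be the fraction of the weight advising 1.
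> 2. Predict 1 with probability $F_\beta(s)$, and 0 otherwise.
> 3. If the prediction was wrong, let $q$ be the probability with which it was drawn. Add $1/q$ to $\hat L_i$ for every expert $i$ that was also wrong.

**Fig. 1.** The conservative randomized master CLIN.

**FACT 3.1.** *Let $q_t$ be the probability, given the past, that a master errs on trial $t$. For any fixed set $A$ of trials, the sum of $1/q_t$ over the master's mistakes in $A$ has expectation at most $|A|$. In particular, $\mathbf E\hat L_i\le M_i$.*

PROOF. Each trial in $A$ contributes conditional expectation 1 if $q_t>0$, and 0 otherwise. □

The function $F_\beta$ is chosen so that every mistake, however unlikely, reduces the total weight by a fixed factor.

**LEMMA 3.1.** *If $q=F_\beta(s)>0$, then $1-s+s\beta^{1/q}\le1/(2-\beta)$.*

PROOF. Since $q>0$, we have $s\ge(1-\beta+q\beta)/(2-\beta)$. For fixed $q$ the left-hand side decreases in $s$. Writing $u=1/q-1\ge0$, we get
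$$(2-\beta)(1-s+s\beta^{1/q})\le1-q\beta+(1-\beta+q\beta)\beta^{1/q}=1-q\beta+q\beta\,(1+u(1-\beta))\beta^u.$$
This is at most 1, because $1+u(1-\beta)\le e^{u(1-\beta)}\le\beta^{-u}$. □

**THEOREM 3.1.** *On every sequence and for every expert $i$, CLIN satisfies*
$$\mathbf EM\le\frac{\ln N+M_i\ln(1/\beta)}{\ln(2-\beta)}.\tag{2}$$
*For $\beta=2\eta$ the right-hand side equals $D_\eta(N,M_i)-M_i$.*

PROOF. By Lemma 3.1, every run ends with $\beta^{\hat L_i}\le N(2-\beta)^{-M}$. Take logarithms and apply Fact 3.1. For the second statement, note that $\log(2-2\eta)=1+\log(1-\eta)$ and
$$\log\frac1{2\eta}=\log\frac{1-\eta}{\eta}-(1+\log(1-\eta)).\qquad\square$$

### 3.2. Tuning without Knowledge of $k$

A conservative master cannot count the experts' mistakes, but it can count its own. This suffices for self-confident tuning in the style of [3].

**THEOREM 3.2.** *Let $\lambda_m=\sqrt{(\ln N)/(2m)}$. If CLIN uses $\beta=e^{-\lambda_m}$ whenever it has made $m-1$ mistakes, then on every sequence and for every $i$,*
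$$\mathbf EM\le M_i+\sqrt{8M_i\ln N}+8\ln N.$$

PROOF. Let $\Phi(\lambda)=-\lambda^{-1}\ln(N^{-1}\sum_je^{-\lambda\hat L_j})$, which is initially 0. By the power mean inequality, lowering $\lambda$ does not decrease $\Phi$. By Lemma 3.1, the $m$th mistake raises $\Phi(\lambda_m)$ by at least $\lambda_m^{-1}\ln(2-e^{-\lambda_m})$. This is at least $1-\lambda_m$, since $\ln(2-e^{-\lambda})$ has value 0 and slope 1 at the origin, and second derivative at least $-2$ for $\lambda\ge0$.

If $M\ge1$, it follows that
$$\sum_{m\le M}(1-\lambda_m)\le\Phi(\lambda_M)\le\hat L_i+\frac{\ln N}{\lambda_M}.$$
Thus $M\le\hat L_i+\sqrt{8M\ln N}$ on every run. Fact 3.1 and Jensen's inequality give $\mathbf EM\le M_i+\sqrt{8\,\mathbf EM\ln N}$, which implies the bound. □

### 3.3. A Better Algorithm for Large $k$

An unlikely mistake makes CLIN almost erase the weights of the wrong experts. When $k$ is large it pays to move small weights more slowly. We do this by following the regularized leader with a sum of Shannon and Tsallis entropies, a combination used for bandit problems in [20].

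**THEOREM 3.3.** *If $N\to\infty$ and $k\ge N^2$, then $C(N,k)\le(1+o(1))\sqrt{2k\ln N}$.*

PROOF. For $\varepsilon,\delta\in(0,1)$ put $\lambda=2\varepsilon(1-\delta)^2e^{-2\varepsilon}$ and $c=1/(\delta\sqrt\varepsilon)$. Define
$$V(L)=\min_w\sum_i\left(w_iL_i+\frac{w_i\ln w_i}{\lambda}-4c\sqrt{w_i}\right),$$
where $w$ ranges over probability vectors. The minimizer $w(L)$ is positive and smooth in $L$, and $\nabla V=w$. Run CLIN with $\beta=1-\varepsilon$, but use the weights $w(\hat L)$ in step 1. We claim that each mistake raises $V(\hat L)$ by at least $1-\varepsilon$.

Let $S$ be the set of wrong experts, $s_0$ their weight, and $q>0$ the mistake probability. Then
$$(1-\varepsilon)q\le s_0-\varepsilon(1-s_0),\tag{3}$$
and in particular $s_0\ge\varepsilon/2$. Let $s(\theta)$ be the weight of $S$ in $w(\hat L+\theta\mathbf 1_S)$, and let $g(\theta)=V(\hat L+\theta\mathbf 1_S)-V(\hat L)$. Thus $g'=s$.

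Put $v_i=(1/(\lambda w_i)+cw_i^{-3/2})^{-1}$, so that $v_i\le\min\{\lambda w_i,w_i^{3/2}/c\}$. Let $v_S$ and $v_{\bar S}$ be the sums of the $v_i$ over $S$ and its complement. Differentiating the Lagrange conditions gives
$$0\le-s'=\frac{v_Sv_{\bar S}}{v_S+v_{\bar S}}\le\min\{\lambda s(1-s),\ s^{3/2}/c\}.$$
Regard $s$ as a function of $g$. Then $-ds/dg\le\min\{\lambda(1-s),\sqrt s/c\}$. As long as $g\le1$, integration yields
$$\sqrt s\ge\sqrt{s_0}-\frac1{2c}\ge(1-\delta)\sqrt{s_0},\qquad s_0-s\le(1-s_0)(e^{\lambda g}-1)\le2\varepsilon(1-\delta)^2(1-s_0)g.$$
Hence $g$ reaches $1-\varepsilon$ at some finite $\theta^*\ge(1-\varepsilon)/s_0$, and
$$s_0\theta^*-(1-\varepsilon)=\int_0^{1-\varepsilon}\frac{s_0-s}{s}\,dg\le\frac{\varepsilon(1-s_0)(1-\varepsilon)^2}{s_0}\le\varepsilon(1-s_0)\theta^*.$$
Together with (3) this gives $\theta^*\le1/q$, proving the claim.

Since $V(0)\ge-(\ln N)/\lambda-4c\sqrt N$ and $V(\hat L)\le\hat L_i$, Fact 3.1 gives
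$$(1-\varepsilon)\,\mathbf EM\le k+\frac{\ln N}{\lambda}+4c\sqrt N.$$
Take $\varepsilon=\sqrt{(\ln N)/(2k)}$ and $\delta=(\ln N)^{-1/2}$. Both $\varepsilon k$ and $(\ln N)/\lambda$ are then asymptotic to $\sqrt{(k\ln N)/2}$. The ratio of $c\sqrt N$ to $(\ln N)/\varepsilon$ is $\sqrt{N\varepsilon/\ln N}$, which tends to 0 because $k\ge N^2$. □

## 4. Lower Bounds

### 4.1. Hiding a Target Expert

Our adversaries draw a *target* expert $I$ uniformly at random, and then draw the examples independently given $I$. The distributions do not depend on the master, so we may fix its seed.

We also strengthen the master in two ways. It may see an *instance* from which the advice is computed, in place of the advice alone. Its rule $h_t$ may be any function of the *record*, which lists for each earlier trial the example if the master erred, and a blank otherwise. Thus the lower bounds hold even for masters with a clock.

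Let $\rho_t$ be the probability that the master errs on trial $t$ minus the probability that the target does, both conditioned on $I$ and all earlier trials.

**FACT 4.1.** *Let $k\ge1$ and $1/b$ be integers, and let $T=k/b$. Suppose that, given $I$, the target errs with probability at most $b$ on each of the first $T$ trials. Let later labels be fair coins. Let $\tau$ be the trial of the target's $k$th mistake, and put $\nu=\min\{\tau,T\}$. Then the master's worst-case regret is at least $\mathbf E\sum_{t\le\nu}\rho_t$, and $\mathbf E(T-\nu)\le\sqrt k/b$.*

PROOF. Cut the sequence after trial $\tau$, which has finite mean. The event $\{t\le\tau\}$ is determined by $I$ and the trials before $t$, so $\mathbf EM-k=\mathbf E\sum_{t\le\tau}\rho_t$. Also $\rho_t=0$ for $t>T$.

Let $\tau'$ be the waiting time for $k$ successes of probability $b$. It has mean $T$ and variance at most $k/b^2$, and $\nu$ stochastically dominates $\min\{\tau',T\}$. □

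The next lemma says that the master's rule cannot correlate with the target until its mistakes have supplied enough evidence.

Let $P_1,\dots,P_T$ be *reference* distributions on a finite set of examples. For $i=1,\dots,n$, let $P_{t,i}$ have density $f_{t,i}$ with respect to $P_t$. Say that $i$ is *exposed* on trial $t$ if the mistake probabilities of $h_t$ under $P_{t,i}$ and under $P_t$ differ by more than $\delta$.

Draw $I$ uniformly, and draw example $t$ from $P_{t,I}$. Let $\sigma$ be the first trial on which $I$ is exposed. Let $X_t$ be the sum of $\ln f_{t',I}$, evaluated at example $t'$, over the master's mistakes $t'<t$.

**LEMMA 4.1.** *Suppose that for each $t$ the functions $f_{t,i}-1$ are pairwise orthogonal and of norm at most 1 in $L^2(P_t)$. Suppose also that every rule is correct with probability at least $\delta T$ under $P_t$. Then, for every $z$,*
$$\Pr\{\sigma\le T\text{ and }X_\sigma\le z\}\le\frac{e^{z+1}T}{\delta^2n}.$$

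PROOF. The difference of the two mistake probabilities is the inner product of $f_{t,i}-1$ with $|h_t(x)-y|$. By Bessel's inequality, at most $\delta^{-2}$ indices are exposed on any trial. So in a run on the reference distributions, the probabilities that the indices $1,\dots,n$ are ever exposed sum to at most $T/\delta^2$.

Fix $i$, and fix a record of $t-1$ trials after which $i$ is exposed for the first time and $X_t\le z$. Compare the probability of this record under target $i$ with its reference probability. The mistakes contribute a factor $e^{X_t}$ to the ratio. Each blank contributes at most $1+\delta/(\delta T)$. The ratio is therefore at most $e^{z+1}$. Sum over these records and average over $i$. □

### 4.2. Balanced Advice

In this subsection the reference distribution $P$ is uniform on $\{0,1\}^N\times\{0,1\}$. Every rule errs with probability $\frac12$ under $P$. Let $\chi_i(x,y)$ be $1$ if $x_i=y$ and $-1$ otherwise. These functions are orthonormal and have mean 0.

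**THEOREM 4.1.** *For all $N$ and $k$, $\ C(N,k)\ge\log N-4\log\lceil4\log N\rceil-5$.*

PROOF. Let $T=\lceil4\log N\rceil$, $\delta=1/(2T)$, and $m=\log N-4\log T-4$. We may assume $m>0$. Use the densities $1+\chi_i$. The target is then always right, and each mistake of the master adds $\ln2$ to $X_t$. By Lemma 4.1 with $z=m\ln2$, we have $\Pr\{\sigma\le T,\ M\le m\}\le1/T$.

If $\sigma>T$, the conditional mistake probabilities sum to at least $(T-1)/2\ge m+T/4$. By the Azuma–Hoeffding inequality, $\Pr\{\sigma>T,\ M\le m\}\le e^{-T/8}$. Since $m\le T/4$,
$$\mathbf EM\ge m(1-1/T-e^{-T/8})\ge m-1.$$
Finally, append examples with fair labels until the target has made $k$ mistakes. This adds $k$ to $\mathbf EM$. □

In particular, on noiseless sequences a conservative master gains at most $O(\log\log N)$ over the deterministic halving algorithm.

**THEOREM 4.2.** *If $N\to\infty$ and $k/\log N\to\infty$, then $C(N,k)\ge(1-o(1))\sqrt{2k\ln N}$.*

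PROOF. Fix $0<\delta<\frac13$. Let $T=2k$ and $\gamma=2\sqrt{(1-3\delta)(\ln N)/T}$, so that $\gamma\to0$. Use the densities $1+\gamma\chi_i$, and put
$$c_{t,i}=\mathbf E_P\big[\chi_i\,(1-2|h_t(x)-y|)\big].$$
By Bessel's inequality, $\sum_ic_{t,i}^2\le1$. Under target $i$ the master errs with probability $(1-\gamma c_{t,i})/2$ and the target with probability $(1-\gamma)/2$. Hence $\rho_t=\gamma(1-c_{t,I})/2$.

Let $G_i$ be the event that $\sum_{t\le T}c_{t,i}^2>\delta^2T$. At most $\delta^{-2}$ of these events occur on any run. Consider the record of the trials before the first one on which the partial sum exceeds $\delta^2T$, or of all $T$ trials if there is none. This record determines $G_i$. Let $\Lambda_i$ be its likelihood ratio under target $i$ against $P$.

The ratio $\Lambda_i$ is a product of factors $1+\gamma\xi_t$, where $\xi_t=\chi_i(x_t,y_t)$ on a mistake and $\xi_t=c_{t,i}$ on a blank. Under $P$, the variable $\xi_t$ has conditional mean 0 and conditional second moment $(1+c_{t,i}^2)/2$. For $|\xi|\le1$, Taylor's theorem gives
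$$(1+\gamma\xi)^{1+\delta}\le1+(1+\delta)\gamma\xi+\frac{\delta(1+\delta)\gamma^2\xi^2}{2(1-\gamma)}.$$
The conditional second moments sum to at most $(1+\delta^2)T/2$ on every run. So, for large $N$,
$$\mathbf E_P\Lambda_i^{1+\delta}\le\exp\left(\frac{\delta(1+\delta)(1+\delta^2)\gamma^2T}{4(1-\gamma)}\right)\le N^{\delta(1+\delta)(1-2\delta)}.$$
Apply Hölder's inequality to $\mathbf E_P[\Lambda_i\mathbf 1_{G_i}]$, and average over $i$ using concavity. This gives
$$\Pr(G_I)\le N^{\delta(1-2\delta)}(\delta^2N)^{-\delta/(1+\delta)}\to0.$$
Outside $G_I$ we have $\sum_t|c_{t,I}|\le\delta T$. By Fact 4.1 with $b=\frac12$, the regret is at least
$$\frac\gamma2\left(T-2\sqrt k-\delta T-T\Pr(G_I)\right)=(1-\delta-o(1))\sqrt{2(1-3\delta)k\ln N}.$$
Now let $\delta\to0$. □

### 4.3. Sparse Advice

To reach the constant 2 we use advice that is almost always 0, and a target that is right whenever it advises 1. A master that always predicts 0 accumulates regret and learns nothing. To learn, it must predict 1 and be wrong. We split the target's index into blocks of increasing size, so that the master has no good time at which to make these mistakes.

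Let $k\ge1$, $J\ge1$, and $1/b\ge4$ be integers, and let $T=k/b$. The experts are indexed by tuples $(i_1,\dots,i_J)$ with $1\le i_j\le n_j$. An instance is a tuple $(u_1,\dots,u_J)$, where $u_j$ determines bits $B_{j,1},\dots,B_{j,n_j}$. Expert $(i_1,\dots,i_J)$ advises the OR of its $J$ bits $B_{j,i_j}$.

For each trial $t$, let $\mu_t$ be a distribution under which the $u_j$ are independent, the bits within each block are pairwise independent, and each bit equals 1 with probability $r_t>0$. Given the target, example $t$ is drawn as follows.

- With probability $b$, the label is 1 and the instance is drawn from $\mu_t$.
- Otherwise the label is 0, and the instance is drawn from $\mu_t$ conditioned on all $J$ bits of the target being 0.

**LEMMA 4.2.** *Suppose that, for some $a>0$ and all $j$ and $t$,*
$$Jr_t\le b,\qquad n_j\ge T^8e^{ja},\qquad b\,r_t\sum_{t<t'\le T}r_{t'}\le(1-b)(1-3b)a.\tag{4}$$
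*Then every conservative master has worst-case regret at least*
$$(1-b)\,bJ\sum_{t\le T}r_t-\sqrt k-J.$$

PROOF. Fix a trial $t$. Let $p_0$ be the $\mu_t$-mean of $h_t$ given that all bits of the target are 0. Let $p_j$ be the mean given that only its $j$th bit is 1. These events have $\mu_t$-probabilities $\pi_0=(1-r_t)^J$ and $\pi_1=r_t(1-r_t)^{J-1}\ge(1-b)r_t$.

The target errs with probability $b\pi_0$. The master errs with probability at least $(1-b)p_0+b\pi_0(1-p_0)+b\pi_1\sum_{j=1}^J(1-p_j)$. Hence
$$\rho_t\ge(1-2b)p_0+b\pi_1\sum_{j=1}^J(1-p_j).\tag{5}$$

We apply Lemma 4.1 to block $j$, with $\delta=1/(2T^2)$ and the other coordinates of the target held fixed. The reference distribution omits the conditioning on the $j$th bit. The density for $I_j=i$ satisfies
$$f_{t,i}-1=\mathbf 1\{y=0\}\,\frac{r_t-B_{j,i}}{1-r_t}.$$
These functions are orthogonal by pairwise independence, and their squared norms are $(1-b)r_t/(1-r_t)\le1$. Consider an instance $u$ on which the target's other bits are 0. With either label, it has reference probability at least $b\mu_t(u)$. So every rule is correct with probability at least $b(1-r_t)^{J-1}\ge b/2\ge\delta T$, and the lemma applies.

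Let $Z_t$ indicate that the master errs on trial $t$ and the label is 0. For every block the evidence is the same quantity,
$$X_t=\sum_{t'<t}Z_{t'}\ln\frac1{1-r_{t'}}\le\frac1{1-b}\sum_{t'<t}Z_{t'}r_{t'}.$$
Let $G$ be the event that some block $j$ is first exposed on a trial $t$ with $X_t\le ja$. Lemma 4.1 and (4) give $\Pr(G)\le4eJ/T^3\le J/T$. Let $U_t$ be the number of blocks not exposed on any of the trials $1,\dots,t$. Outside $G$, every exposed block has $j<X_t/a$. Therefore
$$U_t\ge J-X_t/a-J\mathbf 1_G.\tag{6}$$

For block $j$, the two mistake probabilities in the definition of exposure differ by $(1-b)r_t|p_0-p_j|$. So $b\pi_1|p_0-p_j|\le\delta$ for every unexposed block. Dropping the exposed blocks from (5), and using $J\pi_1\le1$, we obtain
$$\rho_t\ge(1-3b)p_0+(1-b)\,b\,r_tU_t-J\delta.\tag{7}$$

Substitute (6) into (7), sum over $t\le\nu$, and take expectations. The conditional mean of $Z_t$ is $(1-b)p_0\le p_0$. So the terms in $p_0$ contribute at least $(1-3b)\,\mathbf E\sum_{t\le\nu}Z_t$. This pays for the terms in $X_t$, since by (4)
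$$\frac ba\sum_{t\le\nu}r_tX_t\le\sum_{t'\le\nu}Z_{t'}\,\frac{b\,r_{t'}}{(1-b)a}\sum_{t'<t\le T}r_t\le(1-3b)\sum_{t'\le\nu}Z_{t'}.$$
Using $Jr_t\le b$, what remains is
$$\mathbf E\sum_{t\le\nu}\rho_t\ge(1-b)\,bJ\sum_{t\le T}r_t-b^2\,\mathbf E(T-\nu)-b^2T\Pr(G)-J\delta T.$$
By Fact 4.1 the subtracted terms total at most $\sqrt k+J$, and the lemma follows. □

**THEOREM 4.3.** *If $N\to\infty$, $k/\log N\to\infty$, and $\log k=o(\log N)$, then $C(N,k)\ge(2-o(1))\sqrt{k\ln N}$.*

PROOF. Fix an integer $J\ge5$ and let $b=1/J$. Let all bits be independent under $\mu_t$, and set
$$a=\frac{2(\ln N-9J\ln T)}{J(J+1)},\quad n_j=\lceil T^8e^{ja}\rceil,\quad A=\frac{(1-4b)a}{2b},\quad r_t=\sqrt{\frac A{k+T-t}}.$$
Since $\log k=o(\log N)$, we have $a\sim2(\ln N)/(J(J+1))$. Also $\prod_jn_j\le N$, and we duplicate experts to reach $N$.

The first condition in (4) holds for large $N$, because $A=o(k)$. The second holds by definition. For the third, $\sum_{t'>t}r_{t'}\le2\sqrt{A(k+T-t)}$, so its left-hand side is at most $2bA=(1-4b)a\le(1-b)(1-3b)a$.

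Finally, $\sum_tr_t\ge2\sqrt A(\sqrt{k+T}-\sqrt k)\ge2(1-\sqrt b)\sqrt{AT}$. Lemma 4.2 gives
$$C(N,k)\ge(2-o(1))(1-b)(1-\sqrt b)\sqrt{\frac{1-4b}{1+b}}\,\sqrt{k\ln N}.$$
Now let $J\to\infty$. □

### 4.4. Comparison

PROOF OF THEOREM 2.1. The general bound follows from Theorem 3.1 and (1). It is matched in case (a) by Theorem 4.1, and in case (b) by Theorem 4.3. Case (c) follows from Theorems 3.3 and 4.2. □

Theorem 2.1 does not determine the constant when $k=\Theta(\log N)$. That range is governed by the tradeoff between the two coefficients in (2). Vovk [19] found the optimal tradeoff curves for unrestricted masters. We show that (2) gives the corresponding curve for conservative masters, against a slightly stronger adversary.

A *stopping adversary* fixes the sequence in advance, but may end the game after any trial, depending on the predictions it has seen. The proof of Fact 3.1 then gives $\mathbf E\hat L_i\le\mathbf EM_i$. So (2) still holds, with $\mathbf EM_i$ in place of $M_i$.

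**THEOREM 4.4.** *Let $0<\beta<1$, $\ 0\le c_1<1/\ln(2-\beta)$, and $0\le c_2<\ln(1/\beta)/\ln(2-\beta)$. For large $N$, no conservative master guarantees $\mathbf EM\le c_1\ln N+c_2\,\mathbf EM_i$ for all $i$ against all stopping adversaries.*

PROOF. Put $\lambda=\ln(2-\beta)$ and $r=(1-\beta)/(2-\beta)$, and fix $0<b\le\frac12$. Implied constants may depend on $\beta$ and $b$. Under the reference distribution all bits are independent, each $x_i$ is 1 with probability $r$, and $y$ is 1 with probability $b$. Use the densities
$$f_i=\begin{cases}2-\beta&\text{if }x_i=y,\\ \beta(2-\beta)&\text{if }x_i=0,\ y=1,\\ 0&\text{if }x_i=1,\ y=0.\end{cases}$$
Given $y$, these are independent with mean 1, and $|f_i-1|\le1$. So Lemma 4.1 applies with $T=\lceil\ln^2N\rceil$ and $\delta=b/T$. Let $z=\ln N-5\ln T$. The adversary stops after the first trial $\nu$ with $X_{\nu+1}>z$, or after trial $\nu=T$ if there is none. By the lemma, $\Pr\{\sigma\le\nu\}=O(T^{-2})$.

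Let $p_0$ and $p_1$ be the reference means of $h_t$ given $x_I=0$ and $x_I=1$. The master errs with probability
$$(1-b)p_0+b(1-\beta)(1-p_1)+b\beta(1-p_0).$$
This differs from the reference value by $((1-b)r+b(1-\beta-r))(p_0-p_1)$. As $1-\beta>r$, we have $|p_0-p_1|=O(\delta)$ before exposure. The expected increment of $X_t$ is then
$$(1-b)p_0\lambda+b(1-p_0)(\lambda+\beta\ln\beta)+O(\delta).$$
Here $\lambda+\beta\ln\beta$ is the relative entropy between coins of bias $1-\beta$ and $r$, so it is positive. Thus $X_t$ has bounded increments and, before exposure, drift bounded below by a positive constant.

Since $z=o(T)$, the Azuma–Hoeffding inequality gives $\Pr\{\sigma>T,\ X_{T+1}\le z\}=e^{-\Omega(T)}$. Hence $X_{\nu+1}>z$ with probability $1-O(T^{-2})$. As $|X_{\nu+1}|=O(T)$ on every run, $\mathbf EX_{\nu+1}\ge z-o(1)$.

Now $X_{\nu+1}=\lambda M-\widehat M\ln(1/\beta)$, where $\widehat M$ counts the trials on which both the master and the target err. On each trial the target errs alone with probability $b\beta p_0$, which is at most $2b$ times the master's mistake probability. So $\mathbf E\widehat M\ge\mathbf EM_I-2b\,\mathbf EM$, and
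$$(\lambda+2b\ln(1/\beta))\,\mathbf EM\ge(1-o(1))\ln N+\ln(1/\beta)\,\mathbf EM_I.$$
For small $b$ and large $N$, this contradicts the guarantee averaged over the target and the sequence. □

## 5. Performance on Classes of Finite Littlestone Dimension

Now let the experts be the members of a known class $\mathcal H$ of Boolean functions on an instance space. The *Littlestone dimension* of $\mathcal H$ is the least $d$ such that some deterministic algorithm makes at most $d$ mistakes on every sequence labeled by a member of $\mathcal H$ [15]. Define $C(\mathcal H,k)$ and $R(\mathcal H,k)$ as in Section 2. Filmus et al. [13] proved that $R(\mathcal H,k)=\Theta(d+\sqrt{kd})$ for every class.

**THEOREM 5.1.** *Every class $\mathcal H$ of Littlestone dimension $d\ge1$ satisfies*
$$C(\mathcal H,k)=O\left(d+\sqrt{kd\ln(2+k/d)}\right).$$
*For every $d\ge100$ there is a class of dimension $d$ for which this bound is tight, up to an absolute constant, for all $k$.*

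PROOF. *Upper bound.* We combine CLIN with the splitting of copies used in [4] and [9]. Let $B$ be a deterministic algorithm with mistake bound $d$. Let $0<\varepsilon\le\frac12$ and $\beta=1-\varepsilon$. The master keeps a pool of weighted copies of $B$, initially one copy of weight 1, and predicts from their votes using $F_\beta$.

After a mistake of probability $q$, each wrong copy of weight $w$ is replaced by two children. One ignores the example and gets weight $(1-\varepsilon^2)\beta^{1/q}w$. The other is updated with the example and gets weight $\varepsilon^2w$. If a fraction $s$ of the weight was wrong, then by Lemma 3.1 the total weight is multiplied by
$$\varepsilon^2+(1-\varepsilon^2)(1-s+s\beta^{1/q})\le1-\varepsilon+\varepsilon^2\le e^{-\varepsilon(1-\varepsilon)}.$$

Let $f\in\mathcal H$ make at most $k$ mistakes. Follow the line of copies that, at each split, accepts the example exactly when it agrees with $f$. This line is updated only on its own mistakes, and only with examples labeled by $f$. So it is updated at most $d$ times.

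Let $\hat L$ be the sum of $1/q_t$ over the trials on which both $f$ and the master err. The final weight of the line is at least
$$\varepsilon^{2d}\big((1-\varepsilon^2)(1-\varepsilon)\big)^{\hat L}\ge\varepsilon^{2d}e^{-(\varepsilon+3\varepsilon^2)\hat L}.$$
Comparing with the total weight and using Fact 3.1,
$$\mathbf EM\le\frac{2d\ln(1/\varepsilon)+(\varepsilon+3\varepsilon^2)k}{\varepsilon(1-\varepsilon)}\le k+8\varepsilon k+\frac{4d\ln(1/\varepsilon)}{\varepsilon}.$$
Take $\varepsilon=\min\{\frac12,\sqrt{d\ln(2+k/d)/k}\}$, with $\varepsilon=\frac12$ when $k=0$.

*Lower bound.* Let $K$ be the algebraic closure of $\mathbb F_2$. The instances are the pairs $(v,c)\in K^d\times K$. For each $w\in K^d$, the class contains the function that is 1 exactly when $w\cdot v=c$.

Consider the algorithm that predicts 1 only when the equation $w\cdot v=c$ follows from earlier positive examples. Each of its mistakes lowers the dimension of the solution space, so it makes at most $d$ mistakes. Conversely, the $d$ instances $(e_j,1)$, where the $e_j$ are the unit vectors, can be labeled arbitrarily. So the dimension is exactly $d$.

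Give these $d$ instances fair labels, and then continue with fair labels until a fixed consistent function has made $k$ mistakes. This forces regret $d/2$, which suffices when $\kappa=k/d$ is below any absolute constant. We may therefore assume that $\kappa$ is large.

Let $Q\ge4$ be the least power of 2 with $Q^2\ln Q\ge11\kappa$. Then $Q=O(\sqrt{\kappa/\ln\kappa})$ and $Q\ge\kappa^{1/3}$. Draw $(v,c)$ uniformly from $\mathbb F_Q^d\times\mathbb F_Q$. The $Q^d$ bits $\mathbf 1\{w\cdot v=c\}$, for $w\in\mathbb F_Q^d$, are pairwise independent with mean $1/Q$. Apply Lemma 4.2 with
$$J=1,\qquad b=\tfrac14,\qquad r_t=1/Q,\qquad n_1=Q^d,\qquad a=\tfrac d2\ln Q.$$
The first condition in (4) is immediate. The second follows from $\kappa^{d/6}\ge(4d\kappa)^8$, which holds for $d\ge100$ and $\kappa\ge e^6$. The third follows from $k/Q^2\le\frac3{32}d\ln Q$. Hence
$$C(\mathcal H,k)\ge\frac{3k}{4Q}-\sqrt k-1=\Omega\left(\sqrt{kd\ln\kappa}\right).\qquad\square$$

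## 6. Conclusions

Randomization halves all three terms of the deterministic bound $2k+2\sqrt{k\ln N}+\log N$. A conservative master can halve the first term. It cannot improve the constant of the third, nor that of the second when $k=N^{o(1)}$. When $k\ge N^2$ it can divide the second by exactly $\sqrt2$. On a fixed class of finite Littlestone dimension, its regret can exceed the unrestricted optimum by a factor of order $\sqrt{\log k}$.

Some questions remain. For sequences fixed in advance we have not determined the leading constant when $k=\Theta(\log N)$, since Theorem 4.4 uses a stopping adversary. For $k=N^\alpha$ with $0<\alpha<2$, we know only that the coefficient of $\sqrt{k\ln N}$ lies between $\sqrt2$ and 2. We have not optimized the threshold $d\ge100$, and we do not know whether the logarithmic factor is needed in dimension 1.
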